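# Post-serving Contexts Authenticate Preferences: Linear Dueling Bandits with a Dimension-Free Price for Unknown Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear dueling bandits with post-serving contexts in which an adversary flips preference labels after seeing the played pair and the true label. Against such an adversary, $\mathcal C$ flips are known to cost $\Omega(d\mathcal C)$ regret, and no learner can adapt to an unknown $\mathcal C$. We show that post-serving contexts remove both barriers when a single post-serving coordinate, whose effect on utility has a known sign, is hidden from the adversary while it acts. For the logistic link and bounded post-serving noise with at least three values, we obtain regret $\widetilde{\mathcal O}(d\sqrt T)+\mathcal O(\mathcal C)$ without knowing $\mathcal C$, provided the post-serving mapping is learned at the parametric rate. This is optimal up to logarithmic factors. When the hidden coordinate has wide support, a polynomial-time variant attains the same rate for an unknown link and also handles delays. The guarantee becomes impossible if the coordinate is visible, if its sign is unknown, if it takes only two values, or if the link is affine.

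## 1 Introduction

Recommendation systems and language-model alignment pipelines learn from pairwise preferences, and these labels can be tampered with. Contextual dueling bandits model the threat by a *strong* adversary, who sees the played pair and the true label before deciding whether to flip it. The minimax regret is $\widetilde\Theta(d\sqrt T+d\mathcal C)$ when the budget $\mathcal C$ is known (Di et al., 2025). When it is unknown, a learner with $\sqrt T$-type regret on clean data can be driven to linear regret by any budget polynomially larger than $\sqrt T$ (He et al., 2022).

Y. Oh (2026) added *post-serving contexts* to this model. These are features, such as the realized delivery time of an order, that affect the user's preference but are observed only after the arms are chosen. That work treats them as a further difficulty and proves regret $\widetilde{\mathcal O}(d(\sqrt T+\mathcal C+\mathcal D))$, where $\mathcal D$ measures delay and $\mathcal C+\mathcal D$ must be known.

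In that model, however, the post-serving context reaches the learner intact while the label does not. An honest label depends on the post-serving noise, and a forger who has not seen the noise may be unable to reproduce this dependence. This raises our question:

> *Can post-serving contexts be used to authenticate preference labels?*

They can. Call the hidden coordinate the *witness*, and consider the probability of reporting "the first arm won" as a function of it. An adversary that does not see the witness can only shift and rescale this curve vertically. A change in the utility gap shifts it horizontally. For a curved link, the two effects can be told apart.

The difficulty is that the learner sees one label per curve, and the adversary may use a new distortion in every round. The distortions therefore cannot be estimated. We instead construct statistics whose mean at the true parameter is zero under every distortion.

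**Table 1.** Regret against strong adversaries, omitting logarithms and model constants. The last three rows assume a parametric post-serving mapping, and $\Lambda$ is the total delay.

| Setting | Algorithm | Hidden from adversary | Needs $\mathcal C$ | Regret |
|---|---|---|---|---|
| Linear | CW-OFUL (He et al., 2022) | nothing | yes | $d\sqrt T+d\mathcal C$ |
| Dueling | RCDB (Di et al., 2025) | nothing | yes | $d\sqrt T+d\mathcal C$ |
| Post-serving, delay | RCDP-UCB (Y. Oh, 2026) | nothing | yes | $d\sqrt T+d\mathcal C+d\sqrt\Lambda$ |
| Post-serving | WARD (Theorem 5.4) | current witness | **no** | $d\sqrt T+\mathcal C$ |
| Wide witness, delay | WARD-N (Theorem 5.5) | current witness | **no** | $d\sqrt T+\mathcal C+\sqrt{d\Lambda}$ |

Our contributions are the following.

- **Model.** We identify one hidden post-serving coordinate as a defense against label corruption. No label is ever verified.
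- **Algorithms.** WARD (Witness-Authenticated Robust Dueling) pays a dimension-free price per flip and does not use $\mathcal C$. Its Newton-type variant, WARD-N, runs in polynomial time.
- **Lower bounds.** The rate is optimal up to logarithms. On the same class of instances, revealing the witness restores both classical barriers.

## 2 Related Work

**Robustness to Adversarial Corruption.** The $d\mathcal C$ lower bound and the impossibility of adaptation are due to Bogunovic et al. (2021) and He et al. (2022). Di et al. (2025) treat duels. Adaptation is possible against weak adversaries, who commit before seeing the action (Lykouris et al., 2018; Liu et al., 2024). Rangi et al. (2022) defend against a strong adversary by verifying some rewards. Our adversary sees the action and the true label, and the learner has no trusted labels.

**Post-serving Contexts.** Wang et al. (2023) introduced these contexts for linear bandits, and Y. Oh (2026) combined them with duels, corruption and delay. Both use them to model utility. We know of no earlier use as a defense.

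**Misclassified Binary Responses.** The identification principle behind our result comes from econometrics. Hausman et al. (1998) showed that a nonlinear link identifies a binary choice model with constant misclassification rates. Lewbel (2000a), the closest precursor, allowed the rates to depend on all covariates but one. These results concern a fixed sampling distribution. We obtain regret bounds when the rates are chosen adaptively and may even reverse the labels. The inverse-density weighting in WARD-N is borrowed from special-regressor estimators (Lewbel, 2000b).

**Algorithmic Tools.** We use optimistic exponential weights in the style of Zhang (2022) and Li et al. (2024), and the online Newton step of Hazan et al. (2007). Our pair selection follows the greedy-arm-and-challenger rule of Y. Oh (2026), with a convex version of a capped quadratic bonus (see M.-h. Oh and Lee, 2026). Weight clipping follows He et al. (2022), and discarding late feedback follows Thune et al. (2019).

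## 3 Problem Formulation

**Basic Setup with Post-serving Contexts.** Let $T\ge3$. In round $t\in[T]$, an adaptive environment presents pre-serving contexts $x_{t,1},\dots,x_{t,K}$. The learner chooses a pair $(a_t,b_t)$ and observes its post-serving contexts $y_{t,a_t},y_{t,b_t}$. Write
$$z_{t,k}=(x_{t,k},y_{t,k})\in\mathbb R^d,\qquad z^*_{t,k}=(x_{t,k},\phi_*(x_{t,k})),$$
where $\phi_*$ is unknown. Let $\mathcal F_t$ contain everything up to and including the choice of the pair, whether or not the learner has seen it. We assume $\mathbb E[z_{t,k}\mid\mathcal F_t]=z^*_{t,k}$.

Split off the last post-serving coordinate:
$$\Delta z_t=z_{t,a_t}-z_{t,b_t}=(v_t,w_t)\in\mathbb R^{d-1}\times\mathbb R .$$
The scalar $w_t$ is the *witness*. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $v_t$, and let $\nu_t$ be the law of $w_t$ given $\mathcal G_t$. The true label $l_t\in\{0,1\}$ satisfies
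$$\mathbb P(l_t=1\mid\mathcal G_t,w_t)=g(\langle\Theta_*,\Delta z_t\rangle).$$

**Feedback Corruption and Delay.** In round $t$ the adversary chooses a reported label $o_t\in\{0,1\}$ and a delay $\tau_t\ge0$. The learner receives $(t,o_t)$ at the end of round $t+\tau_t$. The expected number of rounds with $o_t\ne l_t$ is at most $\mathcal C$. Delays are zero except in Theorem 5.5.

**Regret Definition.** The regret is $R_T=\sum_t r_t$, where
$$r_t=\max_k\Big\langle\Theta_*,\,z^*_{t,k}-\tfrac12(z^*_{t,a_t}+z^*_{t,b_t})\Big\rangle .$$

## 4 WARD

As in Y. Oh (2026), the learner forms predictions $\widehat z_{t,k}$ of $z^*_{t,k}$ before choosing. It also forms a $\mathcal G_t$-measurable forecast $\widehat\nu_t$ of $\nu_t$. Any method may be used for either.

**Assumption 4.1 (Boundedness and Known Sign).** For known $0<s\le1\le M$, the parameter lies in $\mathcal P=\{\Theta:\|\Theta\|\le M,\ \Theta_d\ge s\}$. Moreover $\|z^*_{t,k}\|,\|\widehat z_{t,k}\|\le\frac12$ and $\|v_t\|\le1$.

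We write $\theta_*$ for the last coordinate of $\Theta_*$. In the delivery example, the sign condition says that users prefer faster delivery.

**Assumption 4.2 (Secrecy).** Given $\mathcal G_t$ and $l_t$, the pair $(o_t,\tau_t)$ is independent of $w_t$.

The adversary may thus know $\Theta_*$, the algorithm, the pair, the true label, $v_t$, and all past witnesses. Each upper bound uses one of the next two assumptions, in which $\sigma>0$ is known.

**Assumption 4.3 (Bounded Witness).** The link is $g(u)=1/(1+e^{-u})$, and $\|\Delta z_t\|\le1$. Whenever $a_t\neq b_t$, both $\nu_t$ and $\widehat\nu_t$ are *$\sigma$-spread* laws on $[-1,1]$. This means that each law gives mass at least $\sigma$ to each of four sets at pairwise distance at least $\sigma$.

**Assumption 4.4 (Wide Witness).** The link is an unknown continuous distribution function with $g(-u)=1-g(u)$, and $g(-u_0)\le1/16$ for a known $u_0$. Put $S=(2M+u_0)/s$. Whenever $a_t\ne b_t$, both $\nu_t$ and $\widehat\nu_t$ have densities that are at least $\sigma$ on $\{|w|\le M/s+2S\}$.

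Let $\varepsilon_t$ be the larger of $\epsilon_t:=\max_k\|\widehat z_{t,k}-z^*_{t,k}\|$ and the forecast error. The forecast error is the Wasserstein distance $W_1(\nu_t,\widehat\nu_t)$ under Assumption 4.3, the $L^1$ distance between the densities under Assumption 4.4, and zero if $a_t=b_t$. Our bounds are stated in terms of
$$\mathcal E=\mathbb E\sum_{t=1}^T\varepsilon_t^2 .$$

**Remark 4.5 (The Noise Law Need Not Be Known).** In the bounded case, suppose the last coordinate of the post-serving noise is i.i.d. across arms and rounds, is independent of the past and of the other coordinates, and has at least three support points. Then $\nu_t$ is a translate of a fixed law with at least five support points, so it is $\sigma$-spread for some $\sigma>0$.

Forecast $w_t$ by its predicted mean plus the difference of two independent draws from the past residuals $(z_{j,a_j}-\widehat z_{j,a_j})_d$. The $W_1$ error is at most $2\epsilon_t+\frac2{t-1}\sum_{j<t}\epsilon_j$ plus a sampling error with second moment $\mathcal O(1/t)$. Passing to a $\sigma$-spread law that is nearest up to $1/T$ at most doubles the error and adds $1/T$. Hardy's inequality then gives $\mathcal E=\mathcal O(\log T+\mathbb E\sum_t\epsilon_t^2)$. At the parametric rate $\epsilon_t=\widetilde{\mathcal O}(\sqrt{d/t})$ used by Y. Oh (2026), this is $\mathcal E=\widetilde{\mathcal O}(d)$.

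**Pair Selection.** Given a center $\bar\Theta$, a matrix $\Sigma\succeq0$, a radius $N\ge1$ and $\alpha\in(0,1]$, define
$$B(x)=\inf_{x'\in\mathbb R^d}\Big\{\alpha^{-1}\|x-x'\|_\Sigma^2+\|x'\|\Big\}$$
and play
$$a_t\in\arg\max_k\langle\bar\Theta,\widehat z_{t,k}\rangle,\qquad b_t\in\arg\max_k\Big\{\langle\bar\Theta,\widehat z_{t,k}\rangle+2N\,B(\widehat z_{t,k}-\widehat z_{t,a_t})\Big\}.\tag{1}$$
The predicted regret of this pair under a parameter $\Theta$ is
$$\widehat r_t(\Theta)=\max_k\Big\langle\Theta,\widehat z_{t,k}-\tfrac12(\widehat z_{t,a_t}+\widehat z_{t,b_t})\Big\rangle .$$

**Tests.** Under Assumption 4.3, WARD keeps a distribution $\pi_t$ on a $(1/T)$-net $\mathcal N\subset\mathcal P$ with $|\mathcal N|\le(1+2MT)^d$. Fix a round with $a_t\ne b_t$. Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ refer to $L^2(\widehat\nu_t)$, and define the following functions of $w\in[-1,1]$:
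$$h(w)=\frac{w-\operatorname{mean}(\widehat\nu_t)}{\operatorname{Var}(\widehat\nu_t)},\qquad f_\Theta(w)=g(\langle\Theta,(v_t,w)\rangle),\qquad q_\Theta=\frac{f_\Theta-\langle1,f_\Theta\rangle_t}{\langle h,f_\Theta\rangle_t}.$$
Thus $q_\Theta$ is the response curve with its vertical position and scale removed. With $\bar q=\mathbb E_{\pi_t}q_\Theta$, put
$$\psi_\Theta=\bar q-q_\Theta-\langle\bar q-q_\Theta,q_\Theta\rangle_t\,h,$$
$$U_t=\mathbb E_{\pi_t}\|q_\Theta-\bar q\|_t^2,\qquad D_t(\Theta)=\mathbb E_{\Theta'\sim\pi_t}\|q_{\Theta'}-q_\Theta\|_t^2 .$$
All of these are $\mathcal G_t$-measurable. The number $o_t\psi_\Theta(w_t)$ is the evidence that round $t$ provides against $\Theta$.

Let $\kappa=\dot g(2M)$, let $L$ be the constant in Lemma 5.3, and set
$$\zeta=\frac{\kappa s}5,\qquad\gamma=\frac{\zeta}{8L^2},\qquad\lambda=\frac{\gamma\zeta\alpha}{3ML^2}.$$

> **Algorithm 1: WARD.** Start with $\pi_1$ uniform on $\mathcal N$. In round $t$:
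>
> 1. Play (1), where $\bar\Theta$ and $\Sigma$ are the mean and covariance of $\pi_t$, and $N=M$.
> 2. If $a_t=b_t$, set $G_t=\lambda\widehat r_t$. Otherwise set $\omega_t=\min\{1,\alpha/(L^2U_t)\}$ and
> $$G_t(\Theta)=\lambda\widehat r_t(\Theta)+\gamma\omega_t\big(\zeta D_t(\Theta)-o_t\psi_\Theta(w_t)\big).$$
> 3. Update $\pi_{t+1}(\Theta)\propto\pi_t(\Theta)e^{G_t(\Theta)}$.

**A Polynomial-Time Variant.** Under Assumption 4.4, write $\Theta_*=\theta_*(\vartheta_*,1)$ and $N=M/s$, so that $\|\vartheta_*\|\le N$. Let $\varphi_0(u)=1$ and $\varphi_1(u)=u$ for $|u|\le S$. Let both functions vanish for $|u|\ge2S$, and interpolate linearly in between.

> **Algorithm 2: WARD-N.** Fix an integer lag $m\ge0$ and $\alpha=\sigma^2/(32(\sqrt T+m))$. Start with $\vartheta_1=0$ and $V_1=I_{d-1}$.
>
> 1. In round $t$, let $t'=\max\{1,t-m\}$. Play (1) with $\bar\Theta=(\vartheta_{t'},1)$ and $\Sigma=\operatorname{diag}(V_{t'}^{-1},0)$.
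> 2. At the end of round $t+m$, process round $t$, replacing $o_t$ by $0$ if it has not arrived. If $a_t=b_t$, keep the state unchanged. Otherwise set $u_t=\langle\vartheta_t,v_t\rangle+w_t$ and
> $$Z_t=-\frac{o_t\varphi_0'(u_t)}{\widehat\nu_t(w_t)},\qquad Y_t=-\frac{o_t\varphi_1'(u_t)}{\widehat\nu_t(w_t)},\qquad\omega_t=\min\Big\{1,\frac{\alpha}{\|v_t\|^2_{V_t^{-1}}}\Big\},$$
> $$V_{t+1}=V_t+\omega_t(Z_t-\tfrac12)v_tv_t^\top,\qquad\vartheta_{t+1}=\Pi\big(\vartheta_t-\tfrac12\omega_tY_tV_{t+1}^{-1}v_t\big).$$

Here $\widehat\nu_t(\cdot)$ is the forecast density, $Z_t=Y_t=0$ when $|u_t|>2S$, and $\Pi$ projects onto $\{\|\vartheta\|\le N\}$ in the $V_{t+1}$-norm. Unlike a Gram matrix, $V_t$ can decrease. When labels stop responding to the witness, the learner becomes less certain in the affected direction.

## 5 Regret Analysis

Weight clipping alone limits the bias caused by each flip, but the confidence radius must then cover the total bias. This is why earlier algorithms need $\mathcal C$. In our analysis, flips create no evidence against $\Theta_*$ in expectation. They only slow the elimination of other parameters. Three lemmas make this precise.

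**Lemma 5.1 (Corruption Is Affine).** Under Assumption 4.2, there are $\mathcal G_t$-measurable $\eta_t,\rho_t$ with $\eta_t,\ \eta_t+\rho_t\in[0,1]$ such that
$$\mathbb E[o_t\mid\mathcal G_t,w_t]=\eta_t+\rho_t\,g(\langle\Theta_*,\Delta z_t\rangle).$$
If both values of $l_t$ always have probability at least $\beta$ given $\mathcal G_t$, then $\mathbb E\sum_t(1-\rho_t)\le\mathcal C/\beta$.

**Lemma 5.2 (Regret of the Selected Pair).** Suppose $\|\Theta-\bar\Theta\|\le2N$ and $\langle\Theta-\bar\Theta,x\rangle^2\le Q\|x\|_\Sigma^2$ for all $x$. Then rule (1) gives
$$\widehat r_t(\Theta)\le\alpha Q+3N\,\mathbb E[B(\Delta z_t)+2\varepsilon_t\mid\mathcal F_t].$$

For a function on $[-1,1]$, write $\|f\|_*=\max\{\sup|f|,\sup|f'|\}$.

**Lemma 5.3 (Validity and Power of the Tests).** Let Assumptions 4.1 and 4.3 hold. There is $L=L(M,s,\sigma)\ge1$, polynomial in $1/(s\sigma)$, such that in every round of WARD with $a_t\ne b_t$ and for all $\Theta\in\mathcal P$:

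1. $\kappa s\le\langle h,f_\Theta\rangle_t\le\Theta_d$, and $\langle\psi_\Theta,1\rangle_t=\langle\psi_\Theta,f_\Theta\rangle_t=0$.
2. $\mathbb E_{\pi_t}\psi_\Theta=U_th$, and $\mathbb E_{\pi_t}D_t=2U_t$.
3. $\|h\|_*\le L$, $\ D_t(\Theta)\le L^2$, $\ \|\psi_\Theta\|_*\le L\sqrt{D_t(\Theta)}$, and $\|\Delta z_t\|_\Sigma^2\le L^2U_t$.

**Theorem 5.4 (Regret Upper Bound).** Under Assumptions 4.1–4.3, WARD satisfies, for every $\alpha\in(0,1]$,
$$\mathbb E R_T\le c_1\Big(\frac{d\log T+\mathcal E}{\alpha}+\alpha dT\Big)+\frac{15M\theta_*}{\kappa^2s}\,\mathcal C,$$
where $c_1=c_1(M,s,\sigma)$ is polynomial in $1/(s\sigma)$. In particular, if $\mathcal E=\widetilde{\mathcal O}(d)$, then $\alpha=\sqrt{(\log T)/T}$ gives
$$\mathbb E R_T=\widetilde{\mathcal O}(d\sqrt T)+\mathcal O(\mathcal C)\qquad\text{simultaneously for all }\mathcal C.$$

*Proof Sketch.* By Lemma 5.1, the corrupted response curve lies in the span of $1$ and $f_{\Theta_*}$. The test $\psi_{\Theta_*}$ is orthogonal to this span. Up to forecast errors, the unnormalized log-weight of $\Theta_*$ therefore grows in expectation by at least $\lambda$ times the regret, whatever the adversary does.

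The tests average to $U_th$. The logarithm of the total weight therefore has a downward drift proportional to $\rho_t\omega_tU_t$. In a clean round this drift pays for the term $\lambda\widehat r_t$, by Lemma 5.2. In a corrupted round the drift may reverse, but clipping limits the loss to $\mathcal O(\lambda)$. Dividing by $\lambda$ leaves a constant price per flip. ∎

**Theorem 5.5 (Polynomial Time, Unknown Link, and Delays).** Under Assumptions 4.1, 4.2 and 4.4, WARD-N satisfies
$$\mathbb ER_T\le c_2\Big(d(\sqrt T+m)\log T+\mathcal E\sqrt T+\mathcal C+\mathbb E\,\#\{t:\tau_t>m\}\Big),$$
where $c_2$ is polynomial in $M$, $1/s$ and $1/\sigma$.

If $\mathcal E=\widetilde{\mathcal O}(d)$ and $\sum_t\tau_t\le\Lambda$, then $m=\lceil\sqrt{\Lambda/d}\,\rceil$ gives regret $\widetilde{\mathcal O}(d\sqrt T+\sqrt{d\Lambda})+\mathcal O(\mathcal C)$.

For the lower bounds, call an instance *standard* if $M=1$, $s=\frac14$, the link is logistic, the arms are fixed with $\|x_k\|\le\frac14$, and the $y_{t,k}$ are i.i.d. scalars uniform on $[-\frac14,\frac14]$. Only $\Theta_*$ is unknown, so Theorem 5.4 applies with $\mathcal E=0$ and absolute constants. Below, $\mathcal C\in[T]$, and algorithms may be randomized and may know $\mathcal C$.

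**Theorem 5.6 (Minimax Lower Bound).** Let $d\ge2$ and $T\ge4d^2$. Every algorithm has $\mathbb ER_T=\Omega(d\sqrt T+\mathcal C)$ on some standard instance satisfying Assumption 4.2.

**Theorem 5.7 (Necessity of the Hypotheses).**

1. Let $d\ge3$, and let the adversary see $w_t$. Every algorithm has expected regret at least $(d-2)\mathcal C/64$ on an uncorrupted standard instance, or at least $(T-\mathcal C)/32$ on a standard instance with at most $\mathcal C$ flips.
2. Keep Assumption 4.2, let $d=2$, and make any one of these changes to the standard class: require only $|\theta_*|\ge s$, allow a two-valued witness, or use the link $g(u)=(1+u)/2$. Then every algorithm has expected regret $\Omega(\mathcal C)$ on an uncorrupted instance, or $\Omega(T-\mathcal C)$ on an instance with at most $\mathcal C$ flips.

**Remark 5.8 (The Value of One Hidden Coordinate).** On standard instances with $T\ge d\mathcal C$, the minimax regret is $\widetilde\Theta(d\sqrt T+\mathcal C)$ if the witness is hidden and $\Omega(d\sqrt T+d\mathcal C)$ if it is visible (for $d\ge3$ and $T\ge4d^2$). For adaptation the gap is larger. Fix $d$ and take $\mathcal C=T^{3/4}$. In each case of Theorem 5.7, any algorithm with clean regret $\widetilde{\mathcal O}(\sqrt T)$ suffers regret $\Omega(T)$. With a hidden witness, WARD suffers $\mathcal O(T^{3/4})$.

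Complete proofs are in the supplementary material.

## 6 Conclusion and Discussion

One post-serving measurement, kept from the adversary until the label is submitted, reduces the price of a flip from order $d$ to a constant. It also removes the need to know the corruption budget. In Theorem 5.4 the price per flip does not depend on $\sigma$, so a faint witness only increases the corruption-free term.

**Limitations.** Secrecy is an additional assumption, which the bound of Y. Oh (2026) does not need. It fits tampering with recorded labels, but not a dishonest user who has experienced the witness. WARD takes time exponential in $d$, and we have not optimized $c_1$. WARD-N covers Gaussian witness noise, but its constant is then exponential in the ratio of $S^2$ to the noise variance. We do not claim that its delay term is optimal. All bounds are in expectation, and we report no experiments.

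---

# Supplementary Material

Appendix A proves the three lemmas. Appendices B and C prove the upper bounds, and Appendix D proves the lower bounds.

## A Proofs of Lemmas 5.1–5.3

### Proof of Lemma 5.1

Let $\eta_t^j=\mathbb P(o_t\ne j\mid\mathcal G_t,l_t=j)$ for $j\in\{0,1\}$. Put $\eta_t=\eta_t^0$ and $\rho_t=1-\eta_t^0-\eta_t^1$. By secrecy,
$$\mathbb E[o_t\mid\mathcal G_t,w_t,l_t]=\eta_t+\rho_tl_t .$$
Averaging over $l_t$ proves the first claim. For the second, sum the inequality $\mathbb P(o_t\ne l_t\mid\mathcal G_t)\ge\beta(\eta_t^0+\eta_t^1)=\beta(1-\rho_t)$ and take expectations. ∎

### Proof of Lemma 5.2

The function $B$ is the infimal convolution of a convex quadratic and the Euclidean norm. It is therefore convex, even and 1-Lipschitz. For all $x,x'$, the AM–GM inequality gives
$$|\langle\Theta-\bar\Theta,x\rangle|\le\sqrt Q\,\|x-x'\|_\Sigma+2N\|x'\|\le\frac{\alpha Q}{8N}+2N\Big(\frac{\|x-x'\|_\Sigma^2}\alpha+\|x'\|\Big).$$
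Hence $|\langle\Theta-\bar\Theta,x\rangle|\le\alpha Q/8+2NB(x)$.

Write $\xi_k=\widehat z_{t,k}-\widehat z_{t,a_t}$ and $\xi=\xi_{b_t}$. By the choice of $b_t$,
$$\max_k\langle\Theta,\xi_k\rangle\le\langle\bar\Theta,\xi\rangle+2NB(\xi)+\alpha Q/8 .$$
Also,
$$-\tfrac12\langle\Theta,\xi\rangle\le-\tfrac12\langle\bar\Theta,\xi\rangle+NB(\xi)+\alpha Q/16 .$$
The left sides add up to $\widehat r_t(\Theta)$, and $\langle\bar\Theta,\xi\rangle\le0$ by the choice of $a_t$. Thus $\widehat r_t(\Theta)\le\alpha Q+3NB(\xi)$. Finally, the Lipschitz property and Jensen's inequality give
$$B(\xi)\le B(z^*_{t,a_t}-z^*_{t,b_t})+2\epsilon_t\le\mathbb E[B(\Delta z_t)+2\varepsilon_t\mid\mathcal F_t].\qquad∎$$

### Proof of Lemma 5.3

Write $f_\Theta(w)=g(\mu+\theta w)$, where $|\mu|\le M$ and $\theta=\Theta_d\in[s,M]$. Define $\mu',\theta'$ from $\Theta'$ in the same way, and put $\operatorname{dist}(\Theta,\Theta')=|\mu-\mu'|+|\theta-\theta'|$. The symbol $c_M$ denotes constants that depend only on $M$.

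**Step 1: The identities.** For independent $w,w'\sim\widehat\nu_t$,
$$\langle h,f_\Theta\rangle_t=\frac{\mathbb E[(w-w')(f_\Theta(w)-f_\Theta(w'))]}{\mathbb E(w-w')^2}\in[\kappa\theta,\theta].$$
The functions $h$ and $q_\Theta$ are centered, and $\langle h,q_\Theta\rangle_t=1$. Hence $\psi_\Theta$ is orthogonal to $1$ and to $q_\Theta$, and therefore to $f_\Theta$. This proves part 1.

Next, $\mathbb E_{\pi_t}\psi_\Theta=(\mathbb E_{\pi_t}\|q_\Theta\|_t^2-\|\bar q\|_t^2)h=U_th$. Also $D_t(\Theta)=U_t+\|q_\Theta-\bar q\|_t^2$. This proves part 2.

**Step 2: An interpolation inequality.** For $\theta,\theta'\in[0,M]$, let
$$P(X)=X(X-\theta)(X-\theta')(X-\theta-\theta').$$
We claim that every real solution of $P(\partial)F=0$ satisfies
$$\max_{0\le j\le3}|F^{(j)}(0)|\le c_M\sigma^{-3}\max_{0\le i\le3}|F(w_i)|\tag{A.1}$$
whenever $w_0,\dots,w_3\in[-1,1]$ are pairwise at least $\sigma$ apart.

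First, a nonzero solution has at most three real zeros, counted with multiplicity. Indeed, Rolle's theorem applied to $e^{-rw}F$ shows that applying $\partial-r$ loses at most one zero. If $F$ has four zeros, applying three factors of $P(\partial)$ yields a solution of a first-order equation that has a zero, and so vanishes identically. Working backwards through the factors gives $F=0$.

Now consider the linear map from $(F^{(j)}(0))_{j\le3}$ to the divided differences $(F[w_0,\dots,w_j])_{j\le3}$, with repeated nodes allowed. By the zero count it is invertible at every point $(\theta,\theta',w_0,\dots,w_3)$ of the compact set $[0,M]^2\times[-1,1]^4$. It depends continuously on this point by the Hermite–Genocchi formula. Its inverse is therefore bounded by some $c_M$. For separated nodes, each divided difference is at most $8\sigma^{-3}\max_i|F(w_i)|$ in absolute value. This proves (A.1).

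**Step 3: The normalized curve determines the logit.** Let $\iota=\|q_\Theta-q_{\Theta'}\|_t$. For suitable real $\eta,\rho$,
$$E:=\langle h,f_{\Theta'}\rangle_t\,(q_{\Theta'}-q_\Theta)=f_{\Theta'}-\eta-\rho f_\Theta,\qquad\|E\|_t\le M\iota .$$
Each of the four sets in the definition of $\sigma$-spread thus contains a point $w_i$ with $|E(w_i)|\le M\iota/\sqrt\sigma$. With $u=\mu+\theta w$ and $u'=\mu'+\theta'w$, set
$$F=(1+e^u)(1+e^{u'})E=-\eta-(\eta+\rho)e^u+(1-\eta)e^{u'}+(1-\eta-\rho)e^{u+u'}.$$
Then $P(\partial)F=0$, so (A.1) gives $|F^{(j)}(0)|\le c_M\sigma^{-7/2}\iota$ for $j\le3$.

Apply to $F$ the third-order operators with symbols $P(X)/X$ and $P(X)/(X-\theta-\theta')$, and evaluate at $w=0$. The results are
$$\eta\,\theta\theta'(\theta+\theta')\qquad\text{and}\qquad(1-\eta-\rho)\,e^{\mu+\mu'}\theta\theta'(\theta+\theta').$$
Hence $|\eta|+|1-\rho|\le c_Ms^{-3}\sigma^{-7/2}\iota$. At each $w_i$,
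$$\kappa|u-u'|\le|f_\Theta-f_{\Theta'}|\le|E|+|\eta|+|1-\rho| .$$
Since $u-u'$ is affine in $w$ and $|w_0-w_1|\ge\sigma$, we conclude that
$$\operatorname{dist}(\Theta,\Theta')\le c_Ms^{-3}\sigma^{-9/2}\,\|q_\Theta-q_{\Theta'}\|_t .\tag{A.2}$$

**Step 4: The bounds.** A $\sigma$-spread law has variance at least $\sigma^4$, so $\|h\|_*\le2\sigma^{-4}$. Moreover $\|f_\Theta\|_*\le c_M$ and $\|f_\Theta-f_{\Theta'}\|_*\le c_M\operatorname{dist}(\Theta,\Theta')$, and the denominator of $q_\Theta$ is at least $\kappa s$. Together with (A.2), these facts give $L_0\ge1$, polynomial in $1/(s\sigma)$, such that $\|h\|_*,\|q_\Theta\|_*\le L_0$ and
$$L_0^{-1}\|q_\Theta-q_{\Theta'}\|_*\le\operatorname{dist}(\Theta,\Theta')\le L_0\|q_\Theta-q_{\Theta'}\|_t .$$
Averaging over $\Theta'\sim\pi_t$ gives $\|\bar q-q_\Theta\|_*\le L_0^2\sqrt{D_t(\Theta)}$. Also $|\langle\bar q-q_\Theta,q_\Theta\rangle_t|\le L_0\sqrt{D_t(\Theta)}$. Thus $\|\psi_\Theta\|_*\le2L_0^2\sqrt{D_t(\Theta)}$, and $D_t\le4L_0^2$.

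Finally, $|\langle\Theta-\Theta',\Delta z_t\rangle|\le\operatorname{dist}(\Theta,\Theta')$ because $|w_t|\le1$. For independent $\Theta,\Theta'\sim\pi_t$, it follows that
$$\|\Delta z_t\|_\Sigma^2=\tfrac12\mathbb E\langle\Theta-\Theta',\Delta z_t\rangle^2\le L_0^2U_t .$$
Part 3 holds with $L=2L_0^2$. ∎

## B Proof of Theorem 5.4

Put $I_t=\omega_tU_t=\min\{U_t,\alpha/L^2\}$, with $I_t=0$ when $a_t=b_t$. Fix $\Theta^\circ\in\mathcal N$ with $\|\Theta^\circ-\Theta_*\|\le1/T$.

**Step 1: The potential inequality.** We have $0\le\widehat r_t\le M$ on $\mathcal N$. By Lemma 5.3,
$$|\zeta D_t(\Theta)-o_t\psi_\Theta(w_t)|\le2L\sqrt{D_t(\Theta)}\le2L^2 .\tag{B.1}$$
Hence $|G_t|\le\lambda M+2\gamma L^2\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\sum_tG_t(\Theta^\circ)-\log|\mathcal N|\le\sum_t\log\mathbb E_{\pi_t}e^{G_t}\le\sum_t\mathbb E_{\pi_t}[G_t+G_t^2].\tag{B.2}$$

**Step 2: The mean of a test.** Suppose $a_t\ne b_t$, and let $\chi$ be a $\mathcal G_t$-measurable function with $\langle\chi,1\rangle_t=0$. By Lemma 5.1,
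$$\mathbb E[o_t\chi(w_t)\mid\mathcal G_t]=\int\chi\,(\eta_t+\rho_tf_{\Theta_*})\,d\nu_t .$$
The integrand is $2M\|\chi\|_*$-Lipschitz. Replacing $\nu_t$ by $\widehat\nu_t$ therefore gives
$$\big|\mathbb E[o_t\chi(w_t)\mid\mathcal G_t]-\rho_t\langle\chi,f_{\Theta_*}\rangle_t\big|\le2M\|\chi\|_*\varepsilon_t .\tag{B.3}$$

**Step 3: The weight of the true parameter.** Take $\chi=\psi_{\Theta^\circ}$ in (B.3). This function is orthogonal to $f_{\Theta^\circ}$, and $\sup|f_{\Theta^\circ}-f_{\Theta_*}|\le1/T$. Thus
$$\mathbb E[o_t\psi_{\Theta^\circ}(w_t)\mid\mathcal G_t]\le L\sqrt{D_t(\Theta^\circ)}\Big(\frac1T+2M\varepsilon_t\Big)\le\zeta D_t(\Theta^\circ)+\frac{L^2}{4\zeta}\Big(\frac1T+2M\varepsilon_t\Big)^2 .$$
We have $\gamma L^2/(4\zeta)=1/32$ and, in every round, $r_t\le\widehat r_t(\Theta^\circ)+1/T+2M\varepsilon_t$. Summing over $t$ gives
$$\mathbb E\sum_tG_t(\Theta^\circ)\ge\lambda\Big(\mathbb ER_T-1-2M\,\mathbb E\sum_t\varepsilon_t\Big)-1-M^2\mathcal E .\tag{B.4}$$
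This bound does not involve the corruption.

**Step 4: The total weight.** Suppose $a_t\neq b_t$. By Lemma 5.3(2) and (B.1),
$$\mathbb E_{\pi_t}G_t=\lambda\mathbb E_{\pi_t}\widehat r_t+\gamma I_t\big(2\zeta-o_th(w_t)\big),$$
$$\mathbb E_{\pi_t}G_t^2\le2\lambda^2M^2+16\gamma^2L^2I_t=2\lambda^2M^2+2\gamma\zeta I_t .$$
By (B.3) with $\chi=h$ and Lemma 5.3(1),
$$\mathbb E[o_th(w_t)\mid\mathcal G_t]\ge5\zeta-\theta_*(1-\rho_t)-2ML\varepsilon_t .$$
Now $I_t$ is $\mathcal G_t$-measurable, and $\gamma I_t\le\gamma\alpha/L^2=3M\lambda/\zeta$. Therefore
$$\mathbb E\big[\mathbb E_{\pi_t}[G_t+G_t^2]\mid\mathcal G_t\big]\le\lambda\mathbb E_{\pi_t}\widehat r_t-\gamma\zeta I_t+2\lambda^2M^2+\frac{3M\lambda}\zeta\big(\theta_*(1-\rho_t)+2ML\varepsilon_t\big).\tag{B.5}$$
This also holds when $a_t=b_t$, since then $G_t=\lambda\widehat r_t$.

**Step 5: Paying for exploration.** For $\Theta\in\mathcal N$, the vector $\Theta-\bar\Theta$ lies in the range of $\Sigma$. Lemma 5.2 thus applies with $Q=\|\Theta-\bar\Theta\|^2_{\Sigma^+}$, whose $\pi_t$-mean is at most $d$. By Lemma 5.3(3),
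$$B(\Delta z_t)\le\min\{\|\Delta z_t\|_\Sigma^2/\alpha,\,1\}\le L^2I_t/\alpha .$$
The same bound holds when $a_t=b_t$, because then $\Delta z_t=0$. By the choice of $\lambda$,
$$\lambda\mathbb E_{\pi_t}\widehat r_t\le\lambda\alpha d+\mathbb E[\gamma\zeta I_t+6M\lambda\varepsilon_t\mid\mathcal F_t].\tag{B.6}$$

**Step 6: Conclusion.** Take expectations in (B.2) and insert (B.4)–(B.6). The terms containing $I_t$ cancel. Both labels have conditional probability at least $g(-M)\ge\kappa$, so Lemma 5.1 gives $\mathbb E\sum_t(1-\rho_t)\le\mathcal C/\kappa$. Dividing by $\lambda$,
$$\mathbb ER_T\le\frac{d\log(1+2MT)+1+M^2\mathcal E}{\lambda}+1+(\alpha d+2\lambda M^2)T+\Big(8M+\frac{6M^2L}\zeta\Big)\mathbb E\sum_t\varepsilon_t+\frac{3M\theta_*}{\zeta\kappa}\mathcal C .$$
Use $\varepsilon_t\le\alpha+\varepsilon_t^2/\alpha$ and substitute the values of $\zeta$ and $\lambda$. ∎

## C Proof of Theorem 5.5

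**Step 1: Late labels count as flips.** The algorithm processes the label $o_t\mathbf 1\{\tau_t\le m\}$. This label satisfies Assumption 4.2 with budget
$$\mathcal C'=\mathcal C+\mathbb E\,\#\{t:\tau_t>m\}.$$
From now on, $o_t$, $\eta_t$ and $\rho_t$ refer to it. The state $(\vartheta_t,V_t)$ depends only on rounds before $t$, so it is $\mathcal F_t$-measurable even though it is computed later.

If $a_t\ne b_t$, each of the events $w_t\ge N$ and $w_t\le-N$ has conditional probability at least $2S\sigma$. On the first, $l_t=1$ with probability at least $\frac12$. On the second, the same holds for $l_t=0$. If $a_t=b_t$, the label is a fair coin. Lemma 5.1 therefore applies with $\beta=\sigma$:
$$\mathbb E\sum_t(1-\rho_t)\le\mathcal C'/\sigma .$$

Put $I_t=\omega_t\|v_t\|^2_{V_t^{-1}}\le\alpha$, with $I_t=0$ when $a_t=b_t$, and let $J=\mathbb E\sum_tI_t$. Both $\varphi_0$ and $\varphi_1$ are 1-Lipschitz, and $|u_t|\le2S$ implies $|w_t|\le N+2S$. Thus $|Y_t|,|Z_t|\le1/\sigma$. With $H=2/\sigma$, we get
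$$(1-H\alpha)V_t\preceq V_{t+1}\preceq(1+H\alpha)V_t .$$
Since $\alpha=1/(8H^2(\sqrt T+m))$, every $V_t$ is positive definite, and
$$V_{t+1}\succeq\tfrac12V_t,\qquad V_t\preceq2V_{t'} .\tag{C.1}$$

**Step 2: The means of $Z_t$ and $Y_t$.** Suppose $a_t\ne b_t$. Let $\delta_t=\langle\vartheta_t-\vartheta_*,v_t\rangle\in[-2N,2N]$. Let $X$ be an auxiliary variable with distribution function $x\mapsto g(\theta_*x)$. Then
$$g(\langle\Theta_*,\Delta z_t\rangle)=\mathbb P_X(X+\delta_t\le u_t).$$
For a compactly supported Lipschitz function $\varphi$, Fubini's theorem gives
$$-\int\varphi'(u)\big(\eta_t+\rho_t\mathbb P_X(X+\delta_t\le u)\big)\,du=\rho_t\,\mathbb E_X\varphi(X+\delta_t).$$

By the choice of $S$, we have $\mathbb P(|X|\ge S-2N)\le\frac18$. Hence $A_t:=\mathbb E_X\varphi_0(X+\delta_t)\in[\frac78,1]$. By symmetry $\mathbb E\varphi_1(X)=0$, and $\mathbb E\varphi_1'(X+x)\in[\frac34,1]$ for $|x|\le2N$. Hence $\mathbb E_X\varphi_1(X+\delta_t)=A_t'\delta_t$ for some $A'_t\in[\frac34,1]$. Accounting for the forecast error,
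$$\big|\mathbb E[Z_t\mid\mathcal G_t]-\rho_tA_t\big|\le\frac{\varepsilon_t}\sigma,\qquad\big|\mathbb E[Y_t\mid\mathcal G_t]-\rho_tA_t'\delta_t\big|\le\frac{\varepsilon_t}\sigma .\tag{C.2}$$

**Step 3: The estimation error.** Let $Q_t=\|\vartheta_t-\vartheta_*\|_{V_t}^2$. The projection does not increase the $V_{t+1}$-distance to $\vartheta_*$. Expanding the square and using (C.1),
$$Q_{t+1}\le Q_t+\omega_t\big[(Z_t-\tfrac12)\delta_t^2-Y_t\delta_t\big]+I_t/\sigma^2 .$$
We have $|\rho_t(A_t-A_t')|\le\frac14$ for every $\rho_t\in[-1,1]$. By (C.2), the conditional mean of the bracket is therefore at most
$$-\tfrac14\delta_t^2+3N|\delta_t|\varepsilon_t/\sigma\le9N^2\varepsilon_t^2/\sigma^2 .$$
Rounds with $a_t=b_t$ leave $Q_t$ unchanged. Consequently, for every $t$,
$$\mathbb EQ_t\le N^2+(J+9N^2\mathcal E)/\sigma^2 .\tag{C.3}$$

**Step 4: The elliptical potential.** Use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, together with $\alpha H^2\le\frac18$. When $a_t\neq b_t$,
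$$\log\frac{\det V_{t+1}}{\det V_t}=\log\big(1+I_t(Z_t-\tfrac12)\big)\ge I_t\big(Z_t-\tfrac58\big).$$
By (C.2), the conditional mean of the right side is at least $I_t/4-\alpha(1-\rho_t+\varepsilon_t/\sigma)$. Since $V_{T+1}\preceq(1+HT)I_{d-1}$,
$$\frac J4\le d\log(1+HT)+\frac\alpha\sigma\Big(\mathcal C'+\mathbb E\sum_t\varepsilon_t\Big).\tag{C.4}$$

**Step 5: Conclusion.** Take $x'=0$ or $x'=(v_t,0)$ in the definition of $B$. With (C.1), this gives $B(\Delta z_t)\le2I_t/\alpha$. Apply Lemma 5.2 to $\Theta=(\vartheta_*,1)$ with $Q=Q_{t'}$. Since $r_t\le M\widehat r_t((\vartheta_*,1))+2M\varepsilon_t$,
$$\mathbb ER_T\le M\Big(\alpha T\max_t\mathbb EQ_t+\frac{6NJ}\alpha+(6N+2)\,\mathbb E\sum_t\varepsilon_t\Big).$$
Insert (C.3) and (C.4). The theorem follows from $\alpha T\le\sqrt T\le1/\alpha$ and $\mathbb E\sum_t\varepsilon_t\le\sqrt T(1+\mathcal E)$. ∎

## D Proofs of Theorems 5.6 and 5.7

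Let $\mathbf e_j$ denote the standard basis vectors. In each construction, the post-serving contexts have the same law under all candidate parameters.

### Proof of Theorem 5.6

**Statistical term.** We use the standard hypercube argument. Let $n=d-1$, take the arms $\{\pm1/(4\sqrt n)\}^n$, and let $\Theta_*=(\sqrt{n/T}\,\varsigma,\frac12)$ with $\varsigma$ uniform on $\{\pm1\}^n$. There is no corruption.

Changing one sign changes every logit by at most $T^{-1/2}$. Bernoulli laws with logits $u,u'$ have KL divergence at most $(u-u')^2/8$. The two transcripts therefore have divergence at most $\frac18$ and total variation at most $\frac14$. So in every round, each coordinate of the first arm has the wrong sign with probability at least $\frac38$. Each wrong sign adds $1/(4\sqrt T)$ to $r_t$. The average regret is thus at least $3n\sqrt T/32$.

**Corruption term.** Take the arms $\pm\mathbf e_1/4$ and $\Theta_*=\pm\mathbf e_1/2+\mathbf e_d/2$ with a uniform sign. The adversary reports $o_t=0$ for $t\le\mathcal C$, which satisfies Assumption 4.2. The learner has no information about the sign in these rounds, so its average regret is at least $\mathcal C/8$.

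The larger of the two bounds is at least half their sum. ∎

### Proof of Theorem 5.7

**Part 1.** We adapt the simulation argument of Bogunovic et al. (2021) and He et al. (2022). Take the arms $\mathbf e_k/4$ for $1\le k\le d-1$, and let
$$\Theta^0=\tfrac14\mathbf e_1+\tfrac12\mathbf e_d,\qquad\Theta^j=\Theta^0+\tfrac12\mathbf e_j\quad(2\le j\le d-1).$$
Let $n_j$ count the rounds in which arm $j$ is played. Under $\Theta^0$ we have $R_T\ge\frac1{32}\sum_{j\ge2}n_j$. Suppose the uncorrupted expected regret under $\Theta^0$ is less than $(d-2)\mathcal C/64$. Then some $j\ge2$ has $\mathbb En_j\le\mathcal C/2$, so $\mathbb P(n_j\le\mathcal C)\ge\frac12$.

Now let the parameter be $\Theta^j$. In the first $\mathcal C$ rounds that involve arm $j$, the adversary draws $o_t$ from $\operatorname{Bernoulli}(g(\langle\Theta^0,\Delta z_t\rangle))$. It can do this because it sees $w_t$. Duels that do not involve arm $j$ already have the same law under both parameters. The event $\{n_j\le\mathcal C\}$ therefore still has probability at least $\frac12$. On this event $R_T\ge(T-\mathcal C)/16$.

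**Part 2.** Take $x_1=\frac14$ and $x_2=-\frac14$. In each case we give parameters $\Theta^1$ and $\Theta^0$ under which arm 1 is respectively better and worse by an absolute constant. We also give a flipping rule that does not use $w_t$ and turns the label law of the duel $(1,2)$ under $\Theta^1$ into its law under $\Theta^0$. The duel $(2,1)$ is symmetric, and self-duels need no change.

*Unknown sign.* Take $\Theta^1=-\Theta^0=(\frac12,\frac12)$ and flip the label.

*Two-valued witness or affine link.* Take $\Theta^1=(2\delta,\frac12)$ and $\Theta^0=(-2\delta,\frac14)$. In the two-valued case, let $y_{t,1}$ be uniform on $\{\pm\frac14\}$ and $y_{t,2}=0$. We need
$$\eta+\rho\,g(\delta+w/2)=g(-\delta+w/4)$$
on the support of the witness. In both cases this is a nonsingular system of two linear equations in $(\eta,\rho)$. At $\delta=0$ its solution has $\rho\in(0,1)$ and $\eta=(1-\rho)/2$. The flip probabilities $\eta$ and $1-\eta-\rho$ then lie in $(0,1)$. By continuity they still do for some absolute $\delta>0$.

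Under $\Theta^1$, the adversary applies the rule in the first $\mathcal C$ rounds that involve arm 1. The argument of Part 1, applied to $n_1$, completes the proof. ∎
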